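\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{Integrality Gaps in Calibration Distance\\ with Weights and Real Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $T$ binary observations of unit weight, the calibration distance $C$
exceeds its fractional relaxation $L$ by $\Theta(T^{1/3})$ in the worst
case \citep{wy}.  We determine how far this law extends.  Suppose that the
total weight is at most $T$, that at most $k$ distinct weight--outcome pairs
occur, and that all weights lie in $[1-\delta,1]$ and all outcomes within
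$\delta$ of $\{0,1\}$.  The worst-case value of $C-L$ is then
\[
 \Theta\Bigl(\min\bigl\{(k^2T)^{1/3},\ T^{1/3}+\delta^{1/4}\sqrt T\bigr\}\Bigr)
 \qquad(T\geq8,\ k\geq2,\ 0\leq\delta\leq1),
\]
with absolute constants.  The lower bound needs only nonunit weights, or only
nonbinary outcomes.  Thus the cube-root law tolerates perturbations of order
$T^{-2/3}$ and no larger, and every fixed $\delta>0$ gives order $\sqrt T$.
The linear bound in the number $m$ of distinct forecasts survives:
$C\leq L+72m$ for all weights and outcomes, and the joint worst-case order is
$\Theta(\min\{m,\sqrt T\})$.  For a fixed outcome set of upper box dimension
$s<1/2$, the largest possible exponent of $T$ is $(1+2s)/(3+2s)$.
\end{abstract}

\section{Introduction}

Is the cube-root integrality gap of calibration distance stable?  A sequence
of forecasts is repaired by dividing the observations into groups and moving
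every forecast to the mean outcome of its group.  Let $C$ be the least total
movement, and let $L$ be the same quantity when an observation may be shared
among several groups.  For $T$ binary observations of unit weight,
\citet[Theorem~2]{qz} proved $C-L=O(\sqrt T)$, and \citet{wy} showed that the
worst-case order is $T^{1/3}$.  The improvement is arithmetic: it uses the
fact that all group means are fractions of bounded denominator.

Reweighted samples, soft labels and real-valued responses lack this
structure.  It is not obvious whether they should make the gap larger or
smaller.  They offer many more group means to a repair, but they also let an
adversary use different arithmetic in different parts of $[0,1]$.  We show
that the second effect wins, and we find its exact order.

Call the pair formed by the weight and the outcome of an observation its
\emph{type}, and scale the weights to be at most one.  For total weight $T$
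and $k$ types, we prove that the worst-case gap is
\[
 \Theta\bigl(\min\{(k^2T)^{1/3},\sqrt T\}\bigr).
\]
It reaches $\sqrt T$ as soon as $k$ has order $T^{1/4}$.  If all types are
within $\delta$ of the two binary unit-weight types, the term $\sqrt T$
becomes $T^{1/3}+\delta^{1/4}\sqrt T$.

The lower construction uses $K$ types close to outcome zero and $K$ types
close to outcome one, spaced on two different scales.  They split each Farey
fraction into $K^2$ obstructions.  Nearby obstructions use nearly equal
types, so exchanging observations between them does not help.  The upper
proof sweeps across $[0,1]$, carrying the observations that it has not yet
grouped.  A subset-sum lemma shows that this pool can be large only where
the residuals of \emph{two} types nearly satisfy a small integer relation.
Counting such places over the $k^2$ pairs gives the matching order, with no
logarithmic loss.

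For inputs with $m$ distinct forecasts we prove $C\leq L+72m$, whatever the
number of types.  The proof arranges that recalibration after rounding costs
only a second-order term.  The joint worst-case order is
$\Theta(\min\{m,\sqrt T\})$, so a gap linear in $m$ occurs already at
$T=O(m^2)$.  In the binary unit-weight model this is ruled out by the bound
$36\sqrt m(1+\ln T)$ of \citet{wy}.  Finally, every exponent strictly between
$1/3$ and $1/2$ is the exponent of some fixed compact set of outcomes.

\subsection{Related Work}

Distance from calibration was introduced by \citet{bghn}, for domains with
arbitrary point masses and conditional label probabilities.  Reading weights
as masses and outcomes as conditional probabilities, their true distance is
$C$ divided by the total weight.  For binary outcomes, their lower distance
corresponds to $L$ in the same way.  \citet{gstt} describe the lower distance
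as an earth mover's distance.

The closest work is that of \citet{wy}, whose order $T^{1/3}$ is the case
$\delta=0$ of Theorem~\ref{thm:main}.  Our lower bound builds on their
placement of two forecasts around each Farey fraction, which in turn extends
the four-point examples of \citet[Lemma~4.5]{bghn} and
\citet[Proposition~9]{qz}.  The perturbed types and their analysis are new.
Wang and Yang also proved $C\leq L+m$ for binary unit-weight inputs.  That
proof compresses to one destination per pair of a forecast and a label, so it
does not give a bound independent of the number of types.

\citet{qiao} studies the same two relaxations computationally.  He shows that
$C$ can be computed in polynomial time for equal weights and binary outcomes,
and is NP-hard to compute if either assumption is dropped.  We take the
notion of type from his dynamic program.  Online lower bounds, such as those
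of \citet{qz} and \citet{jg}, concern the distances themselves and do not
bound their difference.

We use three classical ideas: the iterative rounding of \citet{bf}, the
pooling of order violators of \citet{ayer}, and the method of \citet{eh} and
\citet{olson} of enlarging a set of subset sums by its best translate.  The
tail bound in Lemma~\ref{lem:count} is an elementary analogue of the tail
bound for smallest denominators in short intervals; see \citet{marklof}.

\section{Model and Main Results}\label{sec:model}

An input is a finite set of \emph{atoms}.  Atom $t$ has a weight
$w_t\in(0,1]$, an outcome $x_t\in[0,1]$ and a forecast $p_t\in[0,1]$.  Its
\emph{type} is $(w_t,x_t)$, and its \emph{residual} at $q\in[0,1]$ is
\[
 r_t(q)=w_t(x_t-q)\in[-1,1].
\]
The \emph{size} of the input is $\sum_tw_t$.  The input is
\emph{$\delta$-binary} if $w_t\geq1-\delta$ and $\min\{x_t,1-x_t\}\leq\delta$
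for every $t$.  All inputs are $1$-binary.  The symbols $\lesssim$, $\gtrsim$
and $\asymp$ hide positive absolute constants, and $[n]=\{1,\ldots,n\}$.

\begin{definition}[Calibration distances]
An \emph{assignment} gives each atom a finitely supported probability
distribution $D_t$ on $[0,1]$.  Its cost is $\sum_{t,q}w_tD_t(q)|p_t-q|$.  It
is \emph{calibrated} if $\sum_tD_t(q)r_t(q)=0$ for every $q$.  Let $L$ be the
infimum of the cost over calibrated assignments, and let $C$ be the minimum
over those in which every $D_t$ is a point mass.  The \emph{gap} is $C-L$.
\end{definition}

Let $\Delta(T,k,\delta)$ be the supremum of the gap over $\delta$-binary
inputs of size at most $T$ with at most $k$ types.

\begin{theorem}[Types and perturbations]\label{thm:main}
For all $T\geq8$, all integers $k\geq2$ and all $\delta\in[0,1]$,
\[
 \Delta(T,k,\delta)\asymp
 \min\bigl\{(k^2T)^{1/3},\ T^{1/3}+\delta^{1/4}\sqrt T\bigr\}.
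\]
The lower bound is attained by inputs with unit weights, and also by inputs
with binary outcomes.
\end{theorem}

\begin{theorem}[Sparse forecasts]\label{thm:sparse}
Every input with $m$ distinct forecasts satisfies $C\leq L+72m$.  For
$T\geq8$ and $m\geq2$, the supremum of the gap over inputs of size at most
$T$ with at most $m$ distinct forecasts is $\asymp\min\{m,\sqrt T\}$.  This
remains true for unit weights alone, and for binary outcomes alone.
\end{theorem}

For nonempty $Y\subseteq[0,1]$, let $\Delta_T(Y)$ be the supremum of the gap
over unit-weight inputs with at most $T$ atoms and all outcomes in $Y$.  The
\emph{upper box dimension} of $Y$ is the infimum of the $s$ for which $Y$ can
be covered by $O(\eta^{-s})$ intervals of length $\eta$ as $\eta\to0$.

\begin{theorem}[Fixed outcome sets]\label{thm:dim}
Let $0\leq s<1/2$.  If $Y$ has upper box dimension $s$, then
\[
 \Delta_T(Y)\leq T^{(1+2s)/(3+2s)+o(1)}\qquad(T\to\infty).
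\]
Equality holds for some countable compact set $Y$ of upper box dimension $s$.
\end{theorem}

Section~\ref{sec:lower} proves the lower bounds of Theorems~\ref{thm:main}
and~\ref{thm:sparse}.  Their upper bounds are proved in
Sections~\ref{sec:upper} and~\ref{sec:sparse}, respectively, and
Theorem~\ref{thm:dim} in Section~\ref{sec:dim}.

A \emph{group} consists of shares $y_t\in[0,1]$ of the atoms.  Its weight is
$n=\sum_ty_tw_t$, its mean is $\sum_ty_tw_tx_t/n$, and its residual at $q$ is
$R=\sum_ty_tr_t(q)$.  The mean equals $q+R/n$.  Hence \emph{moving a group
from $q$ to its mean adds at most $|R|$ to the cost}.  If the atoms are
divided into groups and every group sits at its mean, the assignment is
calibrated, even when several means coincide.

\begin{lemma}[Continuity]\label{lem:cont}
Each of $C$ and $L$ changes by at most $\sum_tw_t|p_t-p'_t|$ when the
forecasts are replaced by $p'$, by at most $\sum_tw_t|x_t-x'_t|$ when the
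outcomes are replaced by $x'$, and by at most $w_t$ when atom $t$ is deleted.
\end{lemma}
\begin{proof}
The first claim is the triangle inequality.  Changing outcomes or deleting an
atom creates residuals at the destinations whose absolute values sum to at
most the stated amount; move each group to its new mean.  A deleted atom can
be restored by sending it to its own outcome.
\end{proof}

Similar continuity statements appear in \citet{qz} and \citet{qiao}.

\section{A Lower Bound from Perturbed Types}\label{sec:lower}

We treat two families of types at once.  For $\sigma,\tau\in[0,1/16]$, the
\emph{low} type with parameter $\sigma$ and the \emph{high} type with
parameter $\tau$ are
\[
\begin{array}{lll}
 \text{unit weights:}&(w,x)=(1,\sigma),&(w,x)=(1,1-\tau);\\[2pt]
 \text{binary outcomes:}&(w,x)=(1-\sigma,0),&(w,x)=(1-\tau,1).
\end{array}
\]
Fix one family.  Let $c(\lambda,\sigma,\tau)$ be the mean of a set of atoms
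of these two types in which a fraction $\lambda$ of the atoms are high.  Then
$c(\lambda,0,0)=\lambda$, and
\begin{equation}\label{eq:deriv}
 \partial_\lambda c\geq\tfrac12\quad(0\leq\lambda\leq1),\qquad
 \partial_\sigma c,\ -\partial_\tau c\in[\tfrac18,1]
 \quad(\tfrac13\leq\lambda\leq\tfrac23).
\end{equation}
Indeed, in the first family $c=(1-\lambda)\sigma+\lambda(1-\tau)$.  In the
second, $c=\lambda(1-\tau)/Z$ with
$Z=\lambda(1-\tau)+(1-\lambda)(1-\sigma)\in[15/16,1]$, and the three
quantities in \eqref{eq:deriv} are
\[
 \frac{(1-\sigma)(1-\tau)}{Z^2},\qquad
 \frac{\lambda(1-\lambda)(1-\tau)}{Z^2},\qquad
 \frac{\lambda(1-\lambda)(1-\sigma)}{Z^2}.
\]

Fix an integer $H\geq2$, a number $0<\gamma\leq1/(64H^2)$, and finite
nonempty sets $A,B\subseteq[0,1/(4H^2)]$.  Assume that all distinct
$(\sigma,\tau),(\sigma',\tau')\in A\times B$ satisfy
\begin{equation}\label{eq:transversal}
 \max\{|\sigma-\sigma'|,|\tau-\tau'|\}\geq
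 \max\bigl\{\gamma,\ 16\min\{|\sigma-\sigma'|,|\tau-\tau'|\}\bigr\}.
\end{equation}
Let $\Lambda$ be the set of fractions in $[1/3,2/3]$ with denominator at most
$H$.  Then $H^2\lesssim|\Lambda|\leq H^2/2$.  For the lower estimate, note
that $1/2\in\Lambda$, that the fractions $(u+2v)/(3u+3v)$ are distinct for
coprime positive $u,v\leq H/6$, and that the proportion of coprime pairs is
at least $1-\sum_{d\geq2}d^{-2}>1/3$.

Put
\[
 \eps=\frac{\gamma}{64}\leq2^{-14},\qquad M=\frac1{64\gamma H}\geq H.
\]
Each triple $(\lambda,\sigma,\tau)\in\Lambda\times A\times B$ defines a
\emph{center} $c=c(\lambda,\sigma,\tau)$.  Let $h$ be the denominator of
$\lambda$, and let $n=h\lfloor M/h\rfloor\in[M/2,M]$.  At each of the
forecasts $c-\eps$ and $c+\eps$, put $\lambda n$ high atoms with parameter
$\tau$ and $(1-\lambda)n$ low atoms with parameter $\sigma$.  The total
number $T_0$ of atoms satisfies
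\begin{equation}\label{eq:T0}
 \frac{|A||B|H}{\gamma}\lesssim T_0\leq\frac{|A||B|H}{64\gamma}.
\end{equation}

\begin{lemma}[Nearby centers have nearby types]\label{lem:sep}
The centers $c,c'$ of distinct triples satisfy
\[
 16|c-c'|\geq\max\{\gamma,|\sigma-\sigma'|,|\tau-\tau'|\}.
\]
In particular $|c-c'|\geq4\eps$.  All forecasts lie in $(0,1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:deriv}, $|c-\lambda|\leq\max\{\sigma,\tau\}\leq1/(4H^2)$, which
gives the last claim.  If $\lambda\neq\lambda'$, then
$|\lambda-\lambda'|\geq H^{-2}$, so $|c-c'|\geq1/(2H^2)$, which suffices.  If
$\lambda=\lambda'$, let $d\geq\gamma$ be the left side of
\eqref{eq:transversal}.  Then \eqref{eq:deriv} gives
$|c-c'|\geq d/8-d/16$.
\end{proof}

\begin{lemma}[Fractional cost]\label{lem:frac}
The construction has $L\leq4\eps^2T_0$.
\end{lemma}
\begin{proof}
The atoms at either forecast of a center have mean $c$ and the same weight
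$W\leq n$.  Let $d\geq7/8$ be the difference between the high and low
outcomes, and put $\mu=W\eps/d\leq2n\eps$.  Move weight $\mu$ of high atoms
from $c-\eps$ to $c+\eps$, and weight $\mu$ of low atoms the other way.  This
is possible because each kind has weight at least $n/4$ at each forecast.
The two means become $c-\eps$ and $c+\eps$.  The cost for these $2n$ atoms is
$4\mu\eps\leq8n\eps^2$.
\end{proof}

\begin{lemma}[Cost of an arbitrary group]\label{lem:group}
Every set $G$ of $N\geq1$ whole atoms, with mean $q$, satisfies
$\sum_{t\in G}|p_t-q|\geq\eps N/100$.
\end{lemma}
\begin{proof}
Suppose not.  Then more than half of the members have $|p_t-q|<\eps/2$.
Distinct forecasts are at least $2\eps$ apart, so these members share one
forecast $c\pm\eps$, where $c=c(\lambda,\sigma,\tau)$.  Hence
\begin{equation}\label{eq:located}
 N<2M,\qquad \eps/2<|q-c|<3\eps/2.
\end{equation}
A member $t$ from another center $c'$ has
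$|p_t-q|\geq|c-c'|-5\eps/2\geq\frac38|c-c'|$.  Change its parameter to
$\sigma$ if it is low, and to $\tau$ if it is high.  In either family, its
residual at $q$ changes by at most the change in the parameter.  By
Lemma~\ref{lem:sep}, this is at most $16|c-c'|\leq43|p_t-q|$.

After all these changes, the group has weight at least $15N/16$, and its
residual at $q$ is less than $43\eps N/100$ in absolute value.  Its new mean
$q'$ is therefore within $\eps/2$ of $q$, and \eqref{eq:located} gives
$0<|q'-c|<2\eps$.  Only two types remain, so $q'=c(u/N,\sigma,\tau)$ for an
integer $u$.  By \eqref{eq:deriv}, $0<|u/N-\lambda|<4\eps$.  But a nonzero
difference of these two fractions is at least
$1/(HN)>1/(2HM)=32\gamma$, a contradiction.
\end{proof}

All weights are at least $15/16$, so Lemmas~\ref{lem:frac}
and~\ref{lem:group} and \eqref{eq:T0} yield
\begin{equation}\label{eq:gap}
 C-L\geq\Bigl(\frac{15}{1600}-4\eps\Bigr)\eps T_0
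 \geq\frac{\eps T_0}{200}\gtrsim|A||B|H.
\end{equation}

\subsection{Choosing the Parameters}

For an integer $K\geq1$, take
\[
 \gamma=\frac1{64K^2H^2},\qquad A=\{16Ki\gamma:0\leq i<K\},\qquad
 B=\{i\gamma:0\leq i<K\},
\]
where $i$ is an integer.  These sets lie in $[0,1/(4H^2)]$ and satisfy
\eqref{eq:transversal}.  The input has $2K$ types, $2K^2|\Lambda|$ distinct
forecasts, size at most $K^4H^3$, and gap $\gtrsim K^2H$.

For Theorem~\ref{thm:main}, put
\[
 K=\max\Bigl\{1,\Bigl\lfloor\tfrac12\min\{k,(\delta^{3/2}T)^{1/4}\}
 \Bigr\rfloor\Bigr\},\qquad H=\bigl\lfloor(T/K^4)^{1/3}\bigr\rfloor.
\]
If $K=1$, then $H\geq2$ and the input is $0$-binary.  If $K\geq2$, then
$T/K^4\geq16\delta^{-3/2}$, so $H\geq\max\{2,\delta^{-1/2}\}$ and the input
is $\delta$-binary.  In both cases it has at most $k$ types and size at most
$T$, and
\[
 C-L\gtrsim(K^2T)^{1/3}\gtrsim
 T^{1/3}+\min\{(k^2T)^{1/3},\delta^{1/4}\sqrt T\}.
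\]
For Theorem~\ref{thm:sparse}, take $H=2$, so that $\Lambda=\{1/2\}$, and
$K=\lfloor\min\{\sqrt{m/2},(T/8)^{1/4}\}\rfloor$.  The gap is
$\gtrsim K^2\gtrsim\min\{m,\sqrt T\}$.  This proves both lower bounds, in
each of the two families.

\section{A Sparse Upper Bound for Arbitrary Types}\label{sec:sparse}

Fix a calibrated assignment of cost $F$, viewed as a list of groups placed at
their means.  Rounding gives each group a bounded residual, but there may be
far more than $m$ groups.  We therefore first merge groups, until the cost of
recalibrating most of them is nearly linear in their residuals.

Cut $[0,1]$ at the forecasts and at the midpoints of consecutive forecasts.
This gives at most $2m$ closed intervals of positive length.  Each interval
$I$ has an endpoint $a_I$ that is a nearest forecast to every point of $I$.
Attach each group to one interval containing its mean.  There are signs
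$s_t=\pm1$, depending on $I$, with $|p_t-q|=s_t(q-p_t)$ for $q\in I$.  A group
$g$ attached to $I$, with shares $y_{tg}$, weight $n_g$ and mean $q_g$, has
\emph{slope}
\[
 \theta_g=\frac1{n_g}\sum_ty_{tg}w_ts_t\in[-1,1].
\]
Its cost is $n_g\theta_gq_g-\sum_ty_{tg}w_ts_tp_t$.  Merging several groups
attached to $I$ gives a group whose slope $\bar\theta$ and mean are their
weighted averages.  For any real $q_*$, the change in cost is therefore
\begin{equation}\label{eq:merge}
 -\sum_gn_g(\theta_g-\bar\theta)(q_g-q_*).
\end{equation}

\subsection{Merging}

\begin{lemma}[Heavy groups]\label{lem:merge}
There is a calibrated assignment of cost at most $F+48m$ in which all but at
most $2m$ groups are designated \emph{heavy}, such that
\[
 n_g|q_g-a_I|\geq12\quad\text{for each heavy $g$ attached to $I$},\qquad
 \sum_{g\ \mathrm{heavy}}\frac1{n_g}\leq\frac1{12}.
\]
\end{lemma}
\begin{proof}
Fix $I$, and suppose that $a_I$ is its left endpoint; the other case is the
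mirror image.  While two groups attached to $I$ have
$(\theta_g-\theta_{g'})(q_g-q_{g'})\geq0$, merge them.  By \eqref{eq:merge},
the cost does not rise.  Afterwards the slopes decrease as the means
increase.

Lay these groups on consecutive segments of a line, in order of increasing
mean, giving each a length equal to its weight.  Mean and slope become
right-continuous step functions $q(u)$ and $\theta(u)$.  A group may be cut
into proportional parts without changing its mean, its slope or the total
cost.  Starting at $u_0=0$, choose $u_{i+1}$ so that
\begin{equation}\label{eq:block}
 \int_{u_i}^{u_{i+1}}\bigl(q(u)-q(u_i)\bigr)\,du=12
\end{equation}
for as long as this is possible.  Merge each such block into a heavy group,
and merge whatever remains into one further group.  Each block has length at
least $12$, so the process is finite.

By \eqref{eq:merge} with $q_*=q(u_i)$, each merge, including the last, costs
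at most $12$ times the oscillation of $\theta$ on its block.  Since $\theta$
is monotone, the total for $I$ is at most $24$.  For a heavy group,
\eqref{eq:block} gives $n_g(q_g-a_I)\geq12$.  It also shows that $12/n_g$ is
at most the oscillation of $q$ on the block.  These oscillations sum to at
most the length of $I$.  Now sum over the intervals.
\end{proof}

\subsection{Rounding with a Linear Correction}

Apply Lemma~\ref{lem:round} of Appendix~\ref{app:round} to the shares of the
groups in Lemma~\ref{lem:merge}.  The three forms for group $g$ are
$\sum_ty_{tg}w_t$, $\sum_ty_{tg}w_ts_t$ and $\sum_ty_{tg}r_t(q_g)$.  The
objective, with $q_g$ and $\theta_g$ held fixed, is
\begin{equation}\label{eq:objective}
 \sum_{t,g}y_{tg}w_t|p_t-q_g|
 +\sum_{g\ \mathrm{heavy}}\theta_g\sum_ty_{tg}r_t(q_g).
\end{equation}
Its second sum is initially zero, so its value after rounding is at most
$F+48m$.  The rounded groups consist of whole atoms.  Their weights $n'_g$,
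slopes $\theta'_g$ and residuals $R_g$ at $q_g$ satisfy
\[
 |n'_g-n_g|\leq6,\qquad|n'_g\theta'_g-n_g\theta_g|\leq6,\qquad|R_g|\leq6.
\]
Move each nonempty group to its mean.  The groups that are not heavy add at
most $12m$ to the cost.  A heavy group has $n_g\geq12$, so $n'_g\geq n_g/2$,
and it moves by $|R_g|/n'_g\leq12/n_g\leq|q_g-a_I|$.  It crosses no forecast,
so its cost changes by exactly $\theta'_gR_g$.  Moreover,
$|\theta'_g-\theta_g|\leq12/n'_g\leq24/n_g$, whence
\[
 \theta'_gR_g\leq\theta_gR_g+\frac{144}{n_g}.
\]
The term $\theta_gR_g$ is already counted in \eqref{eq:objective}.  Thus
$C\leq F+60m+12$, and taking the infimum over $F$ gives $C\leq L+72m$.

For an arbitrary input of size at most $T$, where $T\geq1$, round the
forecasts to the midpoints of $m=\lceil\sqrt T\rceil$ equal intervals.
Lemma~\ref{lem:cont} gives
\begin{equation}\label{eq:sqrt}
 C-L\leq72m+T/m\leq145\sqrt T.
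\end{equation}
This completes the proof of Theorem~\ref{thm:sparse}.

\section{A Matching Type-Dependent Upper Bound}\label{sec:upper}

Fix an integer $J\geq1$.  A nonempty finite multiset of real numbers is
\emph{balanced} if its average lies in $[-1/J,1/J]$.  For an integer
$N\geq1$, two real numbers $r,r'$ are \emph{$N$-resonant} if there are
integers $u,v\geq0$ with
\begin{equation}\label{eq:resonant}
 1\leq\max\{u,v\}\leq J/N,\qquad|ur+vr'|<1/N.
\end{equation}

\subsection{Balanced Subsets}

We first show that many copies of one nonresonant pair generate a fine net.

\begin{lemma}[A covering walk]\label{lem:walk}
Let $\alpha,\beta\in[1/N,1]$, and suppose that $\alpha$ and $-\beta$ are not
$N$-resonant.  There is a walk in $[-2,2]$, starting at $0$ and using steps
$+\alpha$ and $-\beta$, that visits a point within $6N/J$ of each point of
$[-1,1]$.  The steps of each kind have total length at most
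$5N\min\{\alpha,\beta\}$.
\end{lemma}
\begin{proof}
By reflection, assume $\beta\leq\alpha$.  Put $g=\lceil2/\alpha\rceil$ and
$a=g\alpha\in[2,3)$.  Dirichlet's approximation theorem gives coprime
integers $1\leq v\leq3N$ and $\ell\geq0$ with $|v\beta/a-\ell|<1/(3N)$.  For
$u=\ell g$ we have $|u\alpha-v\beta|<1/N\leq\alpha$, so $u\leq v$.
Nonresonance now forces $v>J/N$.

Perform $v-1$ rounds.  In each round take one step $-\beta$, and then, if the
position is below $-1$, take $g$ steps $+\alpha$.  The walk stays in
$[-2,2]$.  After $i$ rounds it is at the representative of $-i\beta$ modulo
$a$ in $[-1,a-1)$.  For $0\leq i<v$, the points $i\ell a/v$ are equally
spaced modulo $a$.  The errors $i\beta-i\ell a/v$ have a common sign and
absolute values less than $a/(3N)\leq a/v$.  Hence these $v$ positions leave
gaps of at most $2a/v<6N/J$ modulo $a$, which proves the covering claim.

The downward steps have total length at most $3N\beta$.  The walk ends below
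$2$, so the upward steps have total length at most
$3N\beta+2\leq5N\beta$.
\end{proof}

A multiset need not contain many copies of any pair.  The next proof uses the
walk only to show that \emph{one} of its two steps enlarges a set of subset
sums.  For this reason the bound does not depend on the number of distinct
values.

\begin{lemma}[Multisets without balanced subsets]\label{lem:subset}
Let $\mathcal P$ be a multiset of $n\geq1$ numbers in $[-1,1]$, with sum $R$
and smallest absolute value $\beta_*$.  Suppose that no submultiset is
balanced and that no two members, equal or distinct, are $N$-resonant.  Then
\[
 n\leq1000N+2|R|/\beta_*.
\]
\end{lemma}
\begin{proof}
Singletons are not balanced, so $\beta_*>1/J$.  If $N\leq J$, nonresonance
with $(u,v)=(1,0)$ gives $\beta_*\geq1/N$.  Thus $\beta_*\geq1/N$ in all
cases.  Suppose that $n$ exceeds the stated bound.  By symmetry, assume that
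at least $n/2$ members are negative.

Let $\mathcal Q$ consist of the $253N$ negative members closest to zero, and
let $\beta_0\geq\beta_*$ be the largest absolute value in $\mathcal Q$.  The
positive members have sum at least
\[
 \sum_{r\in\mathcal Q}|r|+(n/2-253N)\beta_0-|R|
 >\sum_{r\in\mathcal Q}|r|+247N\beta_0.
\]
Form a \emph{base} by taking $12N$ members of $\mathcal Q$ and adding
positive members until its sum $R_0$ lies in $[0,1)$.  This leaves $241N$
members of $\mathcal Q$, and positive members of sum greater than
$247N\beta_0-1\geq246N\beta_0$.

We next select a \emph{batch} of unused members, starting from the empty
batch.  Let $S$ be the set of points within $6N/J$ of a subset sum of the
batch, including the empty sum.  Write $|\cdot|$ also for Lebesgue measure.
Adding a member $r$ replaces $S$ by $S\cup(S+r)$, so it increases
$|S\cap[-3,3]|$ by
\[
 d(r)=\bigl|((S+r)\setminus S)\cap[-3,3]\bigr|.
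\]
Suppose that $|[-1,1]\setminus S|\geq1/2$.  Choose an unused positive member
$\alpha$ and an unused member $-\beta$ of $\mathcal Q$, and let
$0=z_0,z_1,\ldots$ be the walk of Lemma~\ref{lem:walk}.  The sets $S+z_i$
cover $[-1,1]$.  Every point of $[-1,1]\setminus S$ therefore lies in some
$(S+z_{i+1})\setminus(S+z_i)$.  Since $|z_i|\leq2$, that set meets $[-1,1]$
in measure at most $d(z_{i+1}-z_i)$.  Counting the steps of each kind gives
\[
 \frac12\leq\frac{5N\beta_0}{\alpha}\,d(\alpha)+5N\,d(-\beta).
\]
Hence $d(\alpha)\geq\alpha/(20N\beta_0)$ or $d(-\beta)\geq1/(20N)$.  Add to
the batch a member for which the corresponding inequality holds, and repeat.

Because $|S\cap[-3,3]|\leq6$, the batch never contains more than $120N$
negative members, and its positive members never sum to more than
$120N\beta_0$.  The unused members thus cannot run out, even when the
construction is performed twice.  We obtain two disjoint batches whose sets
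$S_1,S_2$ each miss measure less than $1/2$ of $[-1,1]$.

The map $y\mapsto-R_0-y$ sends $[-1,0]$ into $[-1,1]$.  Hence some
$y\in[-1,0]$ satisfies both $y\in S_1$ and $-R_0-y\in S_2$.  The base,
together with a suitable subset of each batch, then has sum at most $12N/J$
in absolute value.  It has at least $12N$ members, so it is balanced.  This
is a contradiction.
\end{proof}

\subsection{Counting Resonances}

In this subsection and the next, all weights lie in $[1/2,1]$, and we are in
one of two cases:
\begin{equation}\label{eq:cases}
\begin{array}{ll}
 \text{(i) there are at most $k$ types,}&\kappa=k;\\[2pt]
 \text{(ii) the input is $\delta$-binary,}&\kappa=\sqrt{1+\delta J}.
\end{array}
\end{equation}
For $j\in[J]$, put $c_j=j/J$.  Let $N_j$ be the least $N\geq1$ for which no
two of the residuals $r_t(c_j)$, equal or distinct, are $N$-resonant.  It
exists because \eqref{eq:resonant} is impossible for $N>J$.  Also put
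$\beta_j=\max\{1/J,\min_t|r_t(c_j)|\}$.

\begin{lemma}[Average resonance]\label{lem:count}
We have
\[
 \frac1J\sum_jN_j\lesssim\kappa\sqrt J,\qquad
 \frac1J\sum_j\frac1{\beta_j}\lesssim
 \begin{cases}k\ln(2J)&\text{in case (i)},\\
 \delta J+\ln(2J)&\text{in case (ii)}.\end{cases}
\]
\end{lemma}
\begin{proof}
Fix $N\leq J$ and put $H=J/N$.  If $N_j>N$, then two residuals at $c_j$
satisfy \eqref{eq:resonant}.  We count such indices $j$.

In case (i), fix two types and a pair $(u,v)$ with maximum $h\leq H$.  The
function $ur_t(c)+vr_{t'}(c)$ is affine in $c$, with slope at least $h/2$ in
absolute value.  Its absolute value is therefore less than $1/N$ at no more
than $1+4H/h\leq5H/h$ grid points.  There are $2h+1\leq3h$ pairs $(u,v)$ for
each $h$, so the count is at most $15k^2H^2$.

In case (ii), each $r_t(c)$ is within $2\delta$ of $-c$ or of $1-c$.  With
$h=u+v\leq2H$, resonance gives $|c_j-\ell/h|<1/(Nh)+2\delta$ for some integer
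$0\leq\ell\leq h$.  The count is at most
\[
 \sum_{1\leq h\leq2H}(h+1)\Bigl(1+\frac{2H}h+4\delta J\Bigr)
 \lesssim(1+\delta J)H^2.
\]
In both cases,
\[
 \sum_jN_j=J+\sum_{N\geq1}|\{j:N_j>N\}|
 \lesssim J+\sum_{N\geq1}\min\Bigl\{J,\frac{\kappa^2J^2}{N^2}\Bigr\}
 \lesssim\kappa J^{3/2}.
\]

For the second estimate, use $|r_t(c)|\geq|x_t-c|/2$.  In case (i), each of
the at most $k$ outcomes contributes a harmonic sum of order $J\ln(2J)$ to
$\sum_j1/\beta_j$.  In case (ii), the at most $2\delta J+1$ grid points
within $\delta$ of $\{0,1\}$ contribute at most $J$ each, and the others
contribute two such harmonic sums.
\end{proof}

\subsection{The Sweep}

\begin{proposition}[Gap at a given mesh]\label{prop:sweep}
In either case of \eqref{eq:cases}, an input of size at most $T$ with weights
in $[1/2,1]$ satisfies
\[
 C-L\lesssim T/J+\kappa\sqrt J.
\]
\end{proposition}
\begin{proof}
Fix a calibrated assignment of cost $F$.  Move each destination to the first
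grid point at or above it.  The cost becomes at most $F+T/J$, and the
resulting total residuals $\xi_j$ at the points $c_j$ satisfy
$\sum_j|\xi_j|\leq T/J$.

Put $b=\lceil(\sqrt J/\kappa)^{1/2}\rceil$.  Divide $[J]$ into consecutive
\emph{runs} of $b$ indices, and also into consecutive \emph{blocks} of $b^2$
indices; the last run and the last block may be shorter.  Apply
Lemma~\ref{lem:round}, taking the cost as objective.  The forms are the total
residual at each grid point, over each run, and over each block.  We obtain a
set $X_j$ of whole atoms at each $c_j$, at total cost at most $F+T/J$.  Write
the residual of $X_j$ at $c_j$ as $\xi_j+e_j$.

Let $E_j$ be the sum of $e_i$ over the indices $i\leq j$ in the block of $j$,
and let $E_0=0$.  Such a sum consists of at most $b$ runs and at most $b$
single indices.  Also, $e_j-(E_j-E_{j-1})$ vanishes unless $j$ follows a
complete block, in which case it is the total error of that block.  Hence
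\begin{equation}\label{eq:prefix}
 |E_j|\leq12b,\qquad\sum_j|e_j-E_j+E_{j-1}|\leq6J/b^2.
\end{equation}

Start with an empty pool of atoms.  At stage $j=1,\ldots,J$, do the following,
writing $R$ for the current residual of the pool at $c_j$.
\begin{enumerate}
\item Move the pool to $c_j$ and add $X_j$ to it.
\item While some subset of the pool has a balanced multiset of residuals at
      $c_j$, remove that subset and send it to its mean.
\item While $|R|>13b$, remove an atom whose residual has the sign of $R$, and
      send it to its own outcome.
\end{enumerate}
After stage $J$, send the remaining pool to its mean, at cost at most $13b$.
The result is calibrated and splits no atom.

Let $n_j$ be the number of atoms in the pool after stage $j$, with $n_0=0$,
and put $P=\sum_jn_j/J$.  Step~1 costs at most $P$ in total.  Step~2 costs at
most $1/J$ per removed atom, hence at most $2T/J$.

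To bound the cost of step~3, follow the quantity $|R-E_j|$, which is
initially zero.  In step~1, including the passage from $E_{j-1}$ to $E_j$, it
rises by at most
\[
 n_{j-1}/J+|\xi_j|+|e_j-E_j+E_{j-1}|.
\]
In step~2 it rises by at most $1/J$ per removed atom.  Before each removal in
step~3, the number $R-E_j$ has the sign of $R$ and absolute value greater
than $b\geq1$.  Removing atom $t$ therefore lowers $|R-E_j|$ by exactly
$|r_t(c_j)|$, which is the cost of its move.  By \eqref{eq:prefix}, step~3
costs at most $P+3T/J+6J/b^2$ in total.  Altogether,
\begin{equation}\label{eq:total}
 C\leq F+6T/J+2P+6J/b^2+13b.
\end{equation}

After stage $j$ the pool has no balanced subset, since step~3 only removes
atoms.  All its residuals thus have absolute value at least $\beta_j$, and
Lemma~\ref{lem:subset} gives
\[
 n_j\leq1000N_j+26b/\beta_j.
\]
We have $b\leq2J^{1/4}$, so $b\ln(2J)\lesssim\sqrt J$.  In case (ii) we also
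have $\kappa\leq\sqrt{2J}$, so $b\lesssim\sqrt J/\kappa$ and
$b\delta J\leq b\kappa^2\lesssim\kappa\sqrt J$.  Lemma~\ref{lem:count} now
gives $P\lesssim\kappa\sqrt J$ in both cases.  Finally,
$J/b^2\leq\kappa\sqrt J$.  Substitute in \eqref{eq:total} and take the
infimum over $F$.
\end{proof}

\subsection{Light Atoms and the Choice of Mesh}

Consider any input of size at most $T$ with at most $k$ types.  If $k\geq T$,
then $C\leq T\leq(k^2T)^{1/3}$, so assume $k<T$.

For each type of weight $w<1/2$, sort its atoms by forecast and divide them
into consecutive bundles of $\lfloor1/w\rfloor$ atoms.  A complete bundle has
weight in $(1/2,1]$.  Delete the last bundle if it is incomplete, and move
the forecasts in each remaining bundle to their minimum.  For each type, the
deleted weight and the weighted movement are both at most one.  By
Lemma~\ref{lem:cont}, the gap changes by at most $4k$.

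Now fuse each bundle into a single atom.  This cannot decrease $C$.  It does
not change $L$, because the distributions of identical atoms can be averaged.
The new input has at most $k$ types and weights in $[1/2,1]$.  Case (i) of
Proposition~\ref{prop:sweep}, with $J=\lceil(T/k)^{2/3}\rceil$, shows that the
original input satisfies
\[
 C-L\lesssim k+T/J+k\sqrt J\lesssim(k^2T)^{1/3}.
\]

Next consider a $\delta$-binary input of size at most $T$.  If
$\delta\leq1/2$, apply case (ii) with
$J=\lceil\min\{T^{2/3},\delta^{-1/4}\sqrt T\}\rceil$, omitting the second
entry when $\delta=0$.  This gives
\[
 C-L\lesssim T/J+\sqrt J+\sqrt\delta\,J\lesssim T^{1/3}+\delta^{1/4}\sqrt T.
\]
For $\delta>1/2$ the same bound follows from \eqref{eq:sqrt}.  This completes
the proof of Theorem~\ref{thm:main}.

\section{Sharp Exponents for Fixed Outcome Sets}\label{sec:dim}

The types in Section~\ref{sec:lower} depend on $T$.  We now fix the outcome
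set in advance and prove Theorem~\ref{thm:dim}.  Constants in $O(\cdot)$ may
here depend on that set and on the dimension parameters.

Let $Y$ have upper box dimension $s$, and let $s'>s$.  Moving each outcome by
at most $\eta$ leaves $O(\eta^{-s'})$ types.  Lemma~\ref{lem:cont} and
Theorem~\ref{thm:main} give
\[
 \Delta_T(Y)=O\bigl(T\eta+(\eta^{-2s'}T)^{1/3}\bigr).
\]
Taking $\eta=T^{-2/(3+2s')}$ and letting $s'\downarrow s$ proves the upper
bound.

For $s=0$, the set $\{0,1\}$ attains it.  Let $0<s<1/2$.  For each $n\geq1$,
put
\[
 Q=2^{n+5},\qquad H=\bigl\lceil2^{n^2(1-2s)/(2s)}\bigr\rceil\geq2,\qquad
 \gamma=\frac{Q^{-2n}}{8H^2}.
\]
Consider the numbers $(4H^2)^{-1}\sum_{\ell=1}^{2n}a_\ell Q^{-\ell}$ with
integer digits $0\leq a_\ell<2^n$.  Let $A_n$ consist of those whose digits in
even places vanish, and $B_n$ of those whose digits in odd places vanish.
Each set has $2^{n^2}$ elements.  If two digit strings first differ in place
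$\ell$, then $4H^2$ times the distance between their numbers lies in
$[Q^{-\ell}/2,\,2^nQ^{-\ell}]$.  The sets use different places and
$Q=32\cdot2^n$, so \eqref{eq:transversal} holds.

Put $Y=\bigcup_n\bigl(A_n\cup(1-B_n)\bigr)$.  This countable set is compact,
since it contains $0$ and $1$ and accumulates nowhere else.  We have
$\log_2(1/\gamma)=n^2/s+O(n)$.  By \eqref{eq:T0} and \eqref{eq:gap}, the
unit-weight construction gives inputs with outcomes in $Y$ whose sizes $T_n$
and gaps satisfy
\[
 \log_2T_n=\frac{3+2s}{2s}\,n^2+O(n),\qquad
 \log_2(C-L)\geq\frac{1+2s}{2s}\,n^2-O(1).
\]
Since $\log T_{n+1}/\log T_n\to1$ and $\Delta_T(Y)$ is nondecreasing in $T$,
we obtain $\Delta_T(Y)\geq T^{(1+2s)/(3+2s)-o(1)}$.

It remains to cover $Y$ at a small scale $\eta$.  Two intervals cover the
contributions of all $n$ with $H^{-2}\leq\eta$.  Every other index satisfies
$n=O(\sqrt{\ln(1/\eta)})$, and hence $Q\leq\eta^{-o(1)}$ uniformly.  For such
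an index, let $\ell\geq1$ be least with $H^{-2}Q^{-\ell}\leq\eta$.  Numbers
that agree in their first $\ell$ places are within $\eta$ of one another.
Thus $A_n$ and $B_n$ can each be covered by at most
\[
 \min\bigl\{Q(H^2\eta)^{-1/2},\,2^{n^2}\bigr\}
 \leq\bigl(Q(H^2\eta)^{-1/2}\bigr)^{2s}\,2^{n^2(1-2s)}\leq Q\eta^{-s}
\]
intervals of length $\eta$.  Here we used
$2^{n(\ell+1)/2}\leq Q\cdot Q^{(\ell-1)/2}\leq Q(H^2\eta)^{-1/2}$ to count
the possible initial digits.  Summing over $n$ shows that $Y$ has upper box
dimension at most $s$.  A smaller dimension would contradict the upper bound
already proved.

\section{Discussion and Limitations}

The square-root order of \citet{qz} is not sharp in their model, but it is
sharp in every fixed neighborhood of that model.  The exponent $1/3$ persists
for every fixed finite set of types, with a constant that depends only on
their number.

The bounds also have a distributional form.  On a finite domain whose largest
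point mass is $\pi$, divide all masses by $\pi$, so that $T=1/\pi$.  Making
the points divisible then lowers the true distance from calibration by
\[
 O\bigl(\min\{(k\pi)^{2/3},\ \sqrt\pi,\ m\pi\}\bigr).
\]
For deterministic labels, this bounds the difference between the true and
lower distances of \citet{bghn}.  For random labels, their lower distance may
also separate the two labels of one point, whereas every share of an atom
here keeps the outcome $x_t$.  Our lower bounds apply to that larger
difference, but our upper bounds do not.

Theorem~\ref{thm:main} takes the worst case over the choice of types.  It
does not give the order for a prescribed growing family, such as $k$ equally
spaced outcomes.  Likewise, Theorem~\ref{thm:dim} gives the largest exponent
in each dimension, not the exponent of each set.  We have not determined the
joint order in $(T,k,m)$ or optimized any constant.

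\appendix
\section{Rounding with Bounded Overlap}\label{app:round}

Both upper bounds use the following standard variant of the argument of
\citet{bf}.

\begin{lemma}[Iterative rounding]\label{lem:round}
Let $(y_{tg})$ be a finite nonnegative array with $\sum_gy_{tg}=1$ for each
$t$.  Fix a linear objective and finitely many linear forms in these
variables.  Suppose that the forms have coefficients in $[-1,1]$ and that each
variable occurs in at most three of them.  Then there is a zero-one array with
the same row sums for which the objective is no larger and each form changes
by at most $6$.
\end{lemma}
\begin{proof}
Call a variable \emph{floating} if it lies in $(0,1)$, and call a form
\emph{active} if at least seven floating variables occur in it.  Suppose that
there are $V>0$ floating variables.  A row containing one contains at least
two, so there are at most $V/2$ such rows.  There are at most $3V/7$ active
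forms.  Since $V/2+3V/7<V$, some nonzero direction supported on the floating
variables preserves all row sums and all active forms.  Choose its sign so
that the objective does not increase, and move until a floating variable
reaches $0$ or $1$.  Repeat until no floating variable remains.

A form changes only after it has ceased to be active.  At that time at most
six of its variables can still move, and each ends within distance one of its
current value.
\end{proof}

\end{document}
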